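# A commutator threshold for improving sample average approximation in smooth strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a small amount of distributional robustness is certain to lower the expected out-of-sample cost of sample average approximation (SAA), at a given sample size and without knowledge of the distribution. The problems are unconstrained, with smooth, uniformly strongly convex costs and a random linear term. For quadratic costs with random Hessians we determine the critical noise-to-signal ratio, up to factors depending only on the condition number. At every sample size and in every dimension it is the size of the commutators of the Hessians. Above it, an explicit Wasserstein robustification always improves SAA. Below it, SAA is exactly the Bayes rule for a prior on finitely many two-point distributions, so no method improves on SAA under all of them. Hence improvement can be guaranteed under every nondegenerate distribution if and only if the Hessians are simultaneously diagonalizable. For nonquadratic costs with Lipschitz Hessians we prove a local version of the threshold.

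*Key words*: sample average approximation, distributional robustness, incremental improvement, random Hessian, Bayes rule

## 1. Introduction

This paper concerns stochastic programs

$$\text{SP:}\quad \min_{x\in\mathbb R^n}\ \bar c(x)=\mathbb E_{\mathbb P}[c(x,\xi)],$$

where $\mathbb P$ is known only through an independent sample $S=(\xi_1,\dots,\xi_N)$. The standard approach is the *sample average approximation*

$$\text{SAA:}\quad \min_{x\in\mathbb R^n}\ \hat c(x)=\frac1N\sum_{i=1}^N c(x,\xi_i).$$

We write $x^*$ and $x_0=x_0(S)$ for the two solutions. *Distributionally robust optimization* solves instead

$$\text{DRO:}\quad \min_{x\in\mathbb R^n}\ \sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[c(x,\xi)],$$

where $\mathcal P_\delta$ shrinks to the sample distribution as $\delta\to0$. A risk-neutral decision maker wants to know, before learning $\mathbb P$, whether this will lower the expected out-of-sample cost.

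Most general results on this question are asymptotic in $N$. Gotoh et al. (2021, 2023) expand the out-of-sample cost of $\phi$-divergence models. They find that either a worst-case or a best-case model typically improves SAA, but which one does so depends on $\mathbb P$. Lam (2021) and Lam and Wang (2026) show, for broad classes of methods, that gains are of higher order unless side information is available. At finite $N$, Jiang and Pananjady (2026) show that SAA can be arbitrarily poor when the sample Hessian can be nearly singular, a case that we exclude.

The classical finite-sample guarantees are for unbiased estimators under quadratic loss. Examples are the theorems of James and Stein (1961) and Hoerl and Kennard (1970). Behind them is the fact that such an estimator cannot be a Bayes rule unless it is exact (Blackwell and Girshick 1954). Davarnia and Cornuéjols (2017) and Basu et al. (2021) study optimization versions with Gaussian data. Gupta and Kallus (2022) show that pooling data across many problems helps for squared error, but need not help for a newsvendor with Bernoulli demand.

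Our starting point is the paper of Anderson and Philpott (2022). They say that a robustification *incrementally improves* SAA if, for fixed $N$, it lowers the expected cost for all small $\delta>0$. They show that for standard robustifications this can hold or fail according to the shape of $\mathbb P$. Their costs are quadratic with a deterministic Hessian, which makes $x_0$ unbiased. They close by pointing out two difficulties: $\mathbb P$ is unknown in practice, and a random Hessian creates a bias that robustification may worsen.

We treat these two difficulties together. One might expect the bias to be only a nuisance, which a suitable correction would remove. We show that it can make SAA impossible to improve, and we identify when this happens.

Our contributions, all for unconstrained problems with smooth, uniformly strongly convex costs and a random linear term, are as follows.

1. We give a Wasserstein robustification that incrementally improves SAA under every distribution whose noise-to-signal ratio exceeds a constant. The constant depends only on the condition number.
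2. For quadratic costs we show that the critical ratio, over all possible methods, is the size of the commutators of the Hessians, up to powers of the condition number. This holds for all $N$ and $n$. A local version holds for costs with Lipschitz Hessians.
3. We show that SAA is exactly a Bayes rule, for a finitely supported prior at each $N$, in every quadratic problem whose Hessians are not simultaneously diagonalizable. The same holds for nonquadratic costs under a generic condition on four Hessians when $n\ge2$. For these problems no way of pooling data guarantees a gain, however many copies are pooled.

The third result should be distinguished from the admissibility of the empirical distribution, which is proved by stepwise Bayes arguments (Meeden et al. 1985). An admissible rule, such as the sample mean, can still be incrementally improved under every distribution, because the useful range of $\delta$ varies with $\mathbb P$. A finitely supported prior rules this out.

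Section 2 gives the definitions and states the main theorem. Section 3 constructs the robustifications, and Section 4 constructs the distributions under which SAA cannot be improved. Section 5 concludes. Proofs are in two appendices.

## 2. Guaranteed improvement

A scenario is a pair $\xi=(\zeta,v)\in Z\times\mathbb R^n$, and

$$c(x,\xi)=f(x,\zeta)+v^\top x .$$

Here $Z$ is a Borel space, $f$ is measurable, and $\zeta$ and $v$ may be dependent. We use the Euclidean norm and its operator norm. The following assumption holds throughout.

**Assumption 1.** *Each $f(\cdot,\zeta)$ is twice continuously differentiable, and its Hessian satisfies $I\preceq H(x,\zeta)\preceq\kappa I$.*

The lower bound $I$ fixes the unit of cost. The origin represents any reference decision chosen before seeing the data. We take $f(0,\zeta)=0$ and $\nabla f(0,\zeta)=0$, since a constant does not affect differences in cost and a linear term can be moved into $v$. We write $\bar H=\nabla^2\bar c$ and $\hat H=\nabla^2\hat c$.

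For a distribution $\mathbb P$ with $\mathbb E\|v\|^2<\infty$, let

$$g(\xi)=\nabla c(x^*,\xi),\qquad \sigma^2=\mathbb E\|g\|^2,\qquad \mu=\mathbb E\|g\|,\qquad \rho=\|x^*\|.$$

If $\sigma=0$ then $x_0=x^*$ almost surely and there is nothing to improve. From now on every distribution is *nondegenerate*, meaning $0<\sigma<\infty$.

**Definition.** The *noise-to-signal ratio* of $\mathbb P$ is $\tau(\mathbb P)=\sigma^2/(\mu\rho)$, with $\tau=\infty$ if $\rho=0$.

The quantity $\sigma^2/\mu$ is the size-biased mean of $\|g\|$. It measures the size of the disturbances, however rarely they occur. Since $\tau\ge\sigma/\rho$, our sufficient conditions can also be checked using the more familiar ratio $\sigma/\rho$.

A *rule* $\hat x$ is any measurable, possibly randomized, map from samples to decisions. It may depend on $c$ and $N$ but not on $\mathbb P$. Thus rules include bootstrap corrections and methods tuned by cross-validation. The value of a rule and the regret of SAA are

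$$\mathrm{VRS}_{\mathbb P}(\hat x)=\mathbb E_S[\bar c(x_0)-\bar c(\hat x)],\qquad \mathrm{Reg}_{\mathbb P}=\mathbb E_S[\bar c(x_0)-\bar c(x^*)].$$

A *robustification* is any family of rules $(x_\delta)_{\delta>0}$. Following Anderson and Philpott (2022), it *incrementally improves* SAA under $\mathbb P$ if $\mathrm{VRS}_{\mathbb P}(x_\delta)>0$ for all small $\delta$. A sufficient condition is that the marginal value

$$\mathrm{MVRS}=\lim_{\delta\downarrow0}\mathrm{VRS}_{\mathbb P}(x_\delta)/\delta$$

is positive.

**Definition.** The *critical ratio* $\tau_N^*$ is the infimum of those $t>0$ for which a single robustification incrementally improves SAA under every $\mathbb P$ with $\tau(\mathbb P)\ge t$.

Fix any $\zeta^\circ\in Z$, put $G(x)=H(x,\zeta^\circ)$, and define

$$\gamma(x)=\sup_{\zeta,\zeta'}\big\|H(x,\zeta)G(x)^{-1}H(x,\zeta')-H(x,\zeta')G(x)^{-1}H(x,\zeta)\big\|.$$

For quadratic costs this is a constant $\gamma$. It vanishes exactly when the matrices $G^{-1/2}H(\zeta)G^{-1/2}$ commute. Equivalently, the Hessians are *simultaneously diagonalizable*: there is an invertible $T$ with every $T^\top H(\zeta)T$ diagonal.

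**Theorem 1.** *Suppose $f(x,\zeta)=\frac12x^\top H(\zeta)x$ satisfies Assumption 1. Then for every $n\ge1$ and $N\ge1$,*

$$\frac{\gamma}{10^4\kappa^4}\le\tau_N^*\le32\kappa^7\gamma .$$

*More precisely:*

*(a) There is a Wasserstein robustification with $\mathrm{MVRS}\ge\sigma^2/(16\kappa^4N)$ under every $\mathbb P$ with $\tau(\mathbb P)\ge32\kappa^7\gamma$.*

*(b) If $\gamma>0$, there are finitely many two-point distributions, each with $\tau>\gamma/(10^4\kappa^4)$, having the following property. Every rule either equals $x_0$ almost surely under all of them, or is strictly worse than SAA under one of them.*

*In particular, some robustification incrementally improves SAA under every nondegenerate distribution if and only if the Hessians are simultaneously diagonalizable.*

Part (a) is a case of Proposition 2. Part (b) follows from Propositions 4 and 5.

## 3. Wasserstein robustification

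Let $D=D(S)$ be a positive definite matrix, and write $\|x\|_D=(x^\top Dx)^{1/2}$. Consider transport plans that keep $\zeta$ fixed and move $v$ to $v'$ at cost $\|v-v'\|_{D^{-1}}$. Let $\mathcal P_\delta$ be the resulting Wasserstein ball of radius $\delta\|x_0\|_D$ around the sample distribution.

Because the cost is linear in $v$, a worst case shifts all sample points by the same vector. So DRO takes the familiar penalized form (see Esfahani and Kuhn 2018)

$$\min_x\ \hat c(x)+\delta\|x_0\|_D\|x\|_D. \tag{1}$$

In this section $x_\delta$ is the solution of (1).

**Lemma 1.** *If $\|D(S)\|$ is bounded by a constant almost surely, then $(x_\delta-x_0)/\delta$ converges to $\bar y=-\hat H(x_0)^{-1}Dx_0$, and $\mathrm{MVRS}=-\mathbb E_S[\nabla\bar c(x_0)^\top\bar y]$.*

The simplest choice of $D$ shrinks the decision directly towards the origin.

**Proposition 1.** *Take $D=\hat H(x_0)$. If $\tau(\mathbb P)\ge\kappa^2(\kappa^2-1)$, then $\mathrm{MVRS}\ge\sigma^2/(2\kappa^2N)$. Hence $\tau_N^*\le\kappa^2(\kappa^2-1)$ for all $N$.*

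The gain from reduced variance is of order $\sigma^2/N$, and the loss from bias is at most of order $\mu\rho/N$. This is why the condition does not involve the sample size.

A better choice of $D$ cancels all of the bias except a commutator term. For nonquadratic costs this needs more smoothness.

**Assumption 2.** *Each $H(\cdot,\zeta)$ is Lipschitz with constant $M$.*

Choose $r>0$ with $8\kappa^3Mr\le1$, and let $\gamma_r=\sup_{\|x\|\le r}\gamma(x)$. For quadratic costs we take $M=0$ and $r=\infty$. Define

$$D=\begin{cases}\hat H(x_0)G(x_0)^{-1}\hat H(x_0)&\text{if }\gamma_r\le\kappa^{-3}\text{ and }\|x_0\|\le r,\\ \hat H(x_0)&\text{otherwise.}\end{cases} \tag{2}$$

**Proposition 2.** *Suppose Assumption 2 holds and $D$ is given by (2). If $\rho\le r/(33\kappa^4)$ and $\tau(\mathbb P)\ge32\kappa^7\gamma_r$, then $\mathrm{MVRS}\ge\sigma^2/(16\kappa^4N)$. Moreover, the linearized rule satisfies*

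$$\mathrm{VRS}_{\mathbb P}(x_0+\delta\bar y)\ge\frac{\delta}{16\kappa^5}\,\mathrm{Reg}_{\mathbb P}\qquad\text{for }\ 0<\delta\le\frac1{32\kappa^7}\,\frac{\sigma^2}{N\rho^2+\sigma^2}. \tag{3}$$

If we also know that $\sigma\ge s\rho$ for some $s>0$, then (3) gives a single $\delta$ that saves a fixed fraction of the regret under all these distributions.

When $n=1$ we have $\gamma_r=0$. In that case the restriction on $\rho$ can be removed as well.

**Proposition 3.** *Suppose $n=1$ and Assumption 2 holds. Take $\lambda>2M$ and $D=\hat H(x_0)^2\sinh(\lambda x_0)/(\lambda x_0)$, extended continuously to $x_0=0$. Then $\mathrm{MVRS}>0$ for every $N$ and every $\mathbb P$ under which $v$ is bounded.*

## 4. Certificates for SAA

**Definition.** Distributions $\mathbb P_1,\dots,\mathbb P_J$ form a *certificate* at sample size $N$ if there are weights $\pi_j>0$ such that every rule satisfies

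$$\sum_j\pi_j\mathrm{VRS}_{\mathbb P_j}(\hat x)\le-\frac12\sum_j\pi_j\,\mathbb E_{S\sim\mathbb P_j^N}\|\hat x-x_0\|^2. \tag{4}$$

Thus SAA is the unique Bayes rule for the prior proportional to $\pi$. Since $J$ is finite, no robustification incrementally improves SAA under all the $\mathbb P_j$.

We obtain certificates for every sample size from one object that does not involve $N$.

**Definition.** A *balanced graph* is a finite graph with at least one edge, whose vertices are scenarios $\xi_i$ and whose edges have weights $m_{ij}=m_{ji}>0$. Writing $z_i$ for the minimizer of $c(\cdot,\xi_i)$, we require $z_i\ne z_j$ on every edge, and

$$\sum_{j\sim i}m_{ij}\nabla c(z_i,\xi_j)=0\quad\text{at every vertex } i. \tag{5}$$

In words, the best decision for each scenario is also the best decision for the weighted mixture of its neighbours.

**Proposition 4.** *Given a balanced graph, there is for every $N$ a certificate in which each distribution is supported on the two ends of an edge. A distribution on the edge $ij$ has*

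$$\tau\ge\frac12\left(\frac{\|z_i\|}{\|z_i-z_j\|}+\kappa\right)^{-1}. \tag{6}$$

The proof puts a finite version of the prior of Haldane (1932) on each edge. It is classical that this prior reproduces the sample frequencies, except when all observations coincide. Condition (5) deals with exactly those samples.

**Example 1 (a hexagon).** Let $a_0,\dots,a_5$ be the vertices of a regular hexagon on the unit circle, and take the regularized least-squares costs

$$c(x,a_j)=\tfrac12\|x\|^2+\big(a_j^\top x-\tfrac32\big)^2 .$$

Then $z_j=a_j$ and $\nabla c(a_j,a_{j\pm1})=a_j-2a_{j\pm1}$. Since $a_{j-1}+a_{j+1}=a_j$, the hexagon with unit weights is balanced.

For $N\le2$ the certificate consists of the six uniform distributions on adjacent pairs. SAA has the same regret under all six, so it is also minimax for them. □

The example works because a matrix-weighted average of points can lie outside their convex hull (Chamberlain and Leamer 1976). Each of the six distributions has $\|x^*\|=3\sqrt3/5>1$.

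Certificates also rule out a Stein effect.

**Corollary 1.** *Consider any number of copies of a problem that has a certificate, each copy with its own distribution and its own independent sample of size $N$. For any method that uses all the samples, some assignment of distributions from the certificate makes its total expected cost at least that of applying SAA separately.*

### 4.1. Quadratic costs

Any failure of commutativity produces a balanced graph. Along a path, (5) determines each edge vector from the previous one. If the Hessians cycle through three suitably chosen noncommuting matrices, the edge vectors rotate and the path closes into a polygon.

**Proposition 5.** *If the costs are quadratic and $\gamma>0$, there is a balanced graph for which the right-hand side of (6) is at least $\gamma/(7700\kappa^{7/2})$ on every edge.*

### 4.2. General convex costs

The lower bound persists locally, in approximate form, for nonquadratic costs and for distributions with densities.

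**Proposition 6.** *Suppose $\gamma(0)>0$ and fix $N$. There is $s>0$ such that, for every $\varepsilon>0$, some finite set of distributions has the following properties.*

*(a) Under each of them $v$ has a density, $\rho\le\varepsilon$, $\sigma\ge s\rho$ and $\tau\ge\gamma(0)/(10^4\kappa^4)$.*

*(b) Every rule has $\mathrm{VRS}\le\varepsilon\,\mathrm{Reg}$ under at least one of them.*

Under Assumption 2, $\gamma_r\to\gamma(0)$ as $r\to0$. Consider then the distributions with $\tau\ge t$, $\sigma\ge s\rho$ and $\rho$ small, where $s$ is as above. By (3), a fixed fraction of the regret can be saved under all of them if $t>32\kappa^7\gamma(0)$. By Proposition 6, this is impossible if $t\le\gamma(0)/(10^4\kappa^4)$.

Exact certificates exist under a stronger form of noncommutativity. We call positive definite matrices $H_1,\dots,H_k$ *fully noncommuting* if the matrices $H_aH_1^{-1}H_{a'}-H_{a'}H_1^{-1}H_a$ have no common nonzero null vector.

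**Proposition 7.** *Suppose $H(z,\zeta_1),\dots,H(z,\zeta_k)$ are fully noncommuting for some $z$ and $\zeta_1,\dots,\zeta_k$. Then there is a balanced graph, and so $\inf_N\tau_N^*>0$. For $n\ge2$, fully noncommuting quadruples are open and dense among quadruples of positive definite matrices.*

Our last example shows why Proposition 2 is local for nonquadratic costs.

**Example 2 (nearly constant curvature).** Let $\alpha=2\pi/q$ with $q$ a large integer, and $z_j=(\cos j\alpha,\sin j\alpha)$. With $w=x-z_0$, put

$$c_0(x)=\tfrac12\|w\|^2-\eta\alpha^2\sin(w_1/\alpha)\big(1-\cos(w_2/\alpha)\big),$$

and obtain $c_j$ by rotating through $j\alpha$. By symmetry, the cycle with unit weights satisfies (5) if $z_1^\top\nabla c_0(z_1)=0$. This equation reads

$$1-\cos\alpha=\eta\alpha\big(1-\cos1+o(1)\big),$$

so it has a solution $\eta=O(\alpha)$. The Hessians are then $I+O(\alpha)$. After rescaling, Assumption 1 holds with $\kappa=1+O(\alpha)$, and (6) bounds $\tau_N^*$ below by a constant multiple of $\alpha$.

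Hence the order $\kappa-1$ in Proposition 1 cannot be improved as $\kappa\to1$. On the other hand $\gamma(x)\le2(\kappa-1)^2$, because subtracting $G$ from both Hessians leaves the commutator unchanged. So the restriction on $\rho$ in Proposition 2 cannot be dropped. □

## 5. Conclusions and discussion

For the problems studied here, a robustification can be chosen without knowing the skewness or tail shape of the distribution, provided the noise-to-signal ratio is large enough. For quadratic costs the required ratio is set by the commutators of the Hessians, which can be computed from the model before any data arrive. When the Hessians are simultaneously diagonalizable, weighting by the sample Hessian cancels the bias of SAA exactly. Otherwise the bias can offset the whole benefit of shrinkage, and of every other modification of SAA.

The results have several limits. The powers of $\kappa$ in Theorem 1 are far apart, and we have not tried to optimize them. The exact certificates use two-point distributions, and the densities in Proposition 6 are close to these. We therefore prove no lower bound for classes in which the covariance of $g$ must be well conditioned.

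The certificates also change with $N$, and they include increasingly rare scenarios. So the lower bound is uniform in $N$ for $\tau$, but we do not claim this for $\sigma/\rho$. Nor does it preclude improvement under a fixed distribution once $N$ is large.

Finally, singular scenario Hessians appear to need a different criterion. In unregularized least squares they have rank one and do not commute. Yet for bounded data, nonsingular $\bar H$ and $N\ge n$, the unbiasedness of volume-rescaled sampling (Dereziński et al. 2022) gives $\mathbb E_S[\det(\hat H)(x_0-x^*)]=0$. The direction $\bar y=-\det(\hat H)x_0$ therefore has nonnegative MVRS under all such distributions. We leave the semidefinite case, and constrained problems, open.

## Appendix 1: Proofs of propositions

Write $e=x_0-x^*$ and $\hat g=\frac1N\sum_ig(\xi_i)=\nabla\hat c(x^*)$. Assumption 1 gives $\|e\|\le\|\hat g\|\le\kappa\|e\|$. Since $\mathbb Eg=0$, it follows that

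$$\frac{\sigma^2}{\kappa^2N}\le\mathbb E\|e\|^2\le\frac{\sigma^2}N,\qquad\mathbb E\|e\|\le\mu,\qquad\frac{\sigma^2}{2\kappa^2N}\le\mathrm{Reg}\le\frac{\kappa\sigma^2}{2N}. \tag{7}$$

We also use the replace-one argument from the theory of stability (Bousquet and Elisseeff 2002). Let $x_0'$ be the SAA solution after $\xi_1$ is replaced by an independent copy $\xi_1'$. Two Hessians differ by at most $\kappa-1$ in norm, so

$$\begin{aligned}\|x_0-x_0'\|\le\|\nabla\hat c(x_0')\|&=\tfrac1N\|\nabla c(x_0',\xi_1)-\nabla c(x_0',\xi_1')\|\\&\le\tfrac1N\big(\|g(\xi_1)\|+\|g(\xi_1')\|+(\kappa-1)\|x_0'-x^*\|\big).\end{aligned}$$

Taking expectations gives

$$\mathbb E\|x_0-x_0'\|\le(\kappa+1)\mu/N. \tag{8}$$

### Proof of Lemma 1

The penalty in (1) is convex and Lipschitz with constant $\delta\|D\|\|x_0\|$. Hence $\|x_\delta-x_0\|\le\delta\|D\|\|x_0\|$, which gives the limit when $x_0=0$. Otherwise $x_\delta\ne0$ for small $\delta$, and

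$$\nabla\hat c(x_\delta)=-\delta\,\frac{\|x_0\|_D}{\|x_\delta\|_D}\,Dx_\delta .$$

Dividing by $\delta$ gives $(x_\delta-x_0)/\delta\to\bar y$. For $\delta\le1$, the quotient $|\bar c(x_\delta)-\bar c(x_0)|/\delta$ is at most a constant times $1+\|x_0\|^2$. Dominated convergence gives the formula for MVRS. □

### Proof of Proposition 1

Here $\bar y=-x_0$, so

$$\mathrm{MVRS}=\mathbb E[\nabla\bar c(x_0)^\top e]+\mathbb E[\nabla\bar c(x_0)]^\top x^*.$$

The first term is at least $\mathbb E\|e\|^2\ge\sigma^2/(\kappa^2N)$.

For the second, symmetry and $\nabla\hat c(x_0)=0$ give $\mathbb E\nabla c(x_0,\xi_1)=0$. Independence of $x_0'$ and $\xi_1$ gives $\mathbb E\nabla c(x_0',\xi_1)=\mathbb E\nabla\bar c(x_0)$. Thus

$$\mathbb E\nabla\bar c(x_0)=\mathbb E[\tilde H(x_0'-x_0)],$$

where $\tilde H$ is the average of $H(\cdot,\zeta_1)$ on the segment from $x_0$ to $x_0'$. Since $\mathbb E[x_0'-x_0]=0$, we may replace $\tilde H$ by $\tilde H-\frac{\kappa+1}2I$, whose norm is at most $\frac{\kappa-1}2$. By (8),

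$$\mathrm{MVRS}\ge\frac{\sigma^2}{\kappa^2N}-\frac{(\kappa^2-1)\mu\rho}{2N}\ge\frac{\sigma^2}{2\kappa^2N}.\qquad\square$$

### Proof of Proposition 2

If $\gamma_r>\kappa^{-3}$ then $\tau\ge32\kappa^4$, and Proposition 1 gives the bound on MVRS. So suppose $\gamma_r\le\kappa^{-3}$. Then $\bar y=-Wx_0$, where $W=G(x_0)^{-1}\hat H(x_0)$ if $\|x_0\|\le r$ and $W=I$ otherwise. Thus $\|W\|\le\kappa$ and

$$\mathrm{MVRS}=\mathbb E[\nabla\bar c(x_0)^\top We]+\mathbb E[\nabla\bar c(x_0)^\top Wx^*].$$

In the quadratic case, all error terms below that involve $M$ or $1/r$ vanish.

*The first term.* We claim that

$$\nabla\bar c(x_0)^\top We\ge\|e\|^2/(4\kappa^2). \tag{9}$$

If $\|x_0\|>r$ this follows from strong convexity. Otherwise $\|e\|\le2r$, and

$$\|\nabla\bar c(x_0)-\bar H(x_0)e\|\le M\|e\|^2/2\le\|e\|/(8\kappa^3).$$

The expression defining $\gamma(x)$ is bilinear in the two Hessians, so its bound also holds for their averages. Lemma 2 in Appendix 2 then gives $e^\top\bar H(x_0)We\ge\|e\|^2/(2\kappa^2)$, and (9) follows.

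*The second term.* From here on $G$, $\bar H$ and $\hat H$ are evaluated at $x^*$. We have

$$\|W-G^{-1}\hat H\|\le4\kappa\|e\|/r .$$

Indeed, if $\|x_0\|\le r$ the left side is at most $(\kappa+1)M\|e\|$. If $\|x_0\|>r$ it is at most $2\kappa$, and $\|e\|\ge r/2$. Taylor's theorem also gives

$$\|\nabla\bar c(x_0)-\bar He\|\le M\|e\|^2/2,\qquad\|\hat He+\hat g\|\le M\|e\|^2/2 .$$

Put $\hat K=\bar HG^{-1}\hat H-\hat HG^{-1}\bar H$, so that

$$e^\top\bar HG^{-1}\hat Hx^*=e^\top\hat Kx^*+(\hat He)^\top G^{-1}\bar Hx^*.$$

The three estimates yield

$$\begin{aligned}\big|\nabla\bar c(x_0)^\top Wx^*-e^\top\hat Kx^*+\hat g^\top G^{-1}\bar Hx^*\big|&\le\Big(\frac{4\kappa^2}r+\kappa M\Big)\rho\|e\|^2\\&\le\frac{33\kappa^2\rho}{8r}\|e\|^2\le\frac{\|e\|^2}{8\kappa^2}.\end{aligned}$$

Since $\mathbb E\hat g=0$, combining this with (9) and (7) gives

$$\mathrm{MVRS}\ge\frac{\sigma^2}{8\kappa^4N}+\mathbb E[e^\top\hat Kx^*].$$

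Now $\hat K=\frac1N\sum_iK_i$, where $K_i=\bar HG^{-1}H(x^*,\zeta_i)-H(x^*,\zeta_i)G^{-1}\bar H$. Each $K_i$ has mean zero and norm at most $\gamma_r$. By symmetry, and the independence of $K_1$ and $x_0'$,

$$\mathbb E[e^\top\hat Kx^*]=\mathbb E[(x_0-x_0')^\top K_1x^*].$$

By (8) its absolute value is at most $2\kappa\gamma_r\mu\rho/N\le\sigma^2/(16\kappa^4N)$. This proves the bound on MVRS.

Finally, in all cases $\mathbb E\|\bar y\|^2\le2\kappa^2(\rho^2+\sigma^2/N)$. Since $\bar H(x)\preceq\kappa I$ for every $x$,

$$\mathrm{VRS}(x_0+\delta\bar y)\ge\frac{\delta\sigma^2}{16\kappa^4N}-\kappa^3\delta^2\Big(\rho^2+\frac{\sigma^2}N\Big).$$

For the stated range of $\delta$ this is at least $\delta\sigma^2/(32\kappa^4N)$, and (7) gives (3). □

### Proof of Proposition 3

Since $v$ is bounded, so are $x_0$ and $D$. Lemma 1 gives $\bar y=-\hat H(x_0)\sinh(\lambda x_0)/\lambda$.

Draw $N+1$ independent scenarios with costs $c_1,\dots,c_{N+1}$. Let $F=\sum_ic_i$ have minimizer $u$, and let $F_i=F-c_i$ have minimizer $u_i=u+\Delta_i$. By symmetry,

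$$\lambda N(N+1)\,\mathrm{MVRS}=\mathbb E\sum_ic_i'(u_i)F_i''(u_i)\sinh(\lambda u_i). \tag{10}$$

Put $d_i=c_i'(u)$, so that $\sum_id_i=0$. There are points $s_i$ and $t_i$ between $u$ and $u_i$ with

$$c_i'(u_i)=F'(u_i)=F''(s_i)\Delta_i,\qquad d_i=-F_i'(u)=F_i''(t_i)\Delta_i .$$

Both $\log F''$ and $\log F_i''$ are Lipschitz with constant $M$. Hence

$$c_i'(u_i)F_i''(u_i)=F''(u)\,d_i\exp(\eta_i),\qquad|\eta_i|\le2M|\Delta_i| .$$

Using $\sum_id_i=0$, the sum in (10) equals

$$\frac{F''(u)}2\Big[\exp(\lambda u)\sum_id_i\big(\exp(\eta_i+\lambda\Delta_i)-1\big)+\exp(-\lambda u)\sum_id_i\big(1-\exp(\eta_i-\lambda\Delta_i)\big)\Big].$$

Since $\lambda>2M$ and $d_i$ has the sign of $\Delta_i$, every term with $d_i\ne0$ is positive. If all the $d_i$ vanished almost surely, independent scenarios would share their minimizer almost surely. That minimizer would be constant, contradicting $\sigma>0$. □

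### Proof of Proposition 4

We may merge identical scenarios and add the weights of parallel edges, since this preserves (5).

Take nodes $p_l\in(0,1)$ and weights $\omega_l>0$ that integrate polynomials of degree at most $N-1$ exactly on $[0,1]$. Gauss–Legendre quadrature with $\lceil N/2\rceil$ nodes does this. For each edge $ij$, in either fixed orientation, and each $l$, include the distribution with mass $p_l$ at $\xi_i$ and $1-p_l$ at $\xi_j$. Give it the weight

$$\pi=\frac{m_{ij}\,\omega_l}{p_l(1-p_l)} .$$

For each ordered sample $S$ that can occur, define

$$\Phi_S(x)=\sum_{\mathbb P}\pi_{\mathbb P}\,\mathbb P^N(S)\,\mathbb E_{\mathbb P}[c(x,\xi)].$$

This function is strongly convex with modulus $\sum_{\mathbb P}\pi_{\mathbb P}\mathbb P^N(S)$. So (4) follows by summing over $S$, once we show that $x_0(S)$ minimizes $\Phi_S$.

Suppose $S$ has $k$ copies of $\xi_i$ and $N-k$ copies of $\xi_j$, with $0<k<N$. Only the edge $ij$ contributes. The coefficients of $c(\cdot,\xi_i)$ and $c(\cdot,\xi_j)$ in $\Phi_S$ are

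$$m_{ij}\int_0^1p^k(1-p)^{N-k-1}dp\qquad\text{and}\qquad m_{ij}\int_0^1p^{k-1}(1-p)^{N-k}dp .$$

Their ratio is $k:(N-k)$, so $\Phi_S$ is a positive multiple of $\hat c$.

Suppose instead that $S$ has $N$ copies of $\xi_i$, so that $x_0=z_i$. Each neighbour $j$ has coefficient $m_{ij}\int_0^1p^{N-1}dp=m_{ij}/N$, whichever way the edge is oriented. Since $\nabla c(z_i,\xi_i)=0$, equation (5) gives $\nabla\Phi_S(z_i)=0$. This proves (4).

For (6), let $\mathbb P$ have mass $p$ at $\xi_i$ and $1-p$ at $\xi_j$, and put $d=g(\xi_i)-g(\xi_j)$. Then $g(\xi_i)=(1-p)d$ and $g(\xi_j)=-pd$. Hence

$$\frac{\sigma^2}\mu=\frac{\|d\|}2=\frac{\|g(\xi_i)\|+\|g(\xi_j)\|}2\ge\frac{\|x^*-z_i\|+\|x^*-z_j\|}2\ge\frac{\|z_i-z_j\|}2 .$$

Also $\rho\le\|z_i\|+\|\nabla\bar c(z_i)\|\le\|z_i\|+\kappa\|z_i-z_j\|$, and (6) follows. □

### Proof of Corollary 1

Draw the distributions of the copies independently, with probabilities proportional to $\pi$. For any one copy, the other samples are independent of its distribution and of its sample, so they act only as randomization. By (4) the average value for that copy is at most zero. Summing over copies, some assignment has total value at most zero. □

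### Proof of Proposition 5

Choose Hessians $H$ and $H'$ with $\|HG^{-1}H'-H'G^{-1}H\|\ge\gamma/2$. Take the integer $q$, the points $z_j$ and the matrices $A_j$ from Lemma 3 in Appendix 2. Write $A_j=\sum_a\alpha_{ja}H(\zeta_a)$ as a convex combination of $G$, $H$ and $H'$.

For each $\alpha_{ja}>0$ create a vertex $(j,a)$ with scenario $(\zeta_a,-H(\zeta_a)z_j)$. Its gradient at $x$ is $H(\zeta_a)(x-z_j)$. Join $(j,a)$ to $(j+1,a')$ with weight $\alpha_{ja}\alpha_{j+1,a'}$. At $(j,a)$ the left side of (5) is

$$\alpha_{ja}\big[A_{j+1}(z_j-z_{j+1})+A_{j-1}(z_j-z_{j-1})\big]=0 .$$

By Lemma 3, the right side of (6) is at least

$$\frac1{2(5q\sqrt\kappa+\kappa)}\ge\frac1{11q\sqrt\kappa}\ge\frac\gamma{7700\kappa^{7/2}}.\qquad\square$$

### Proof of Proposition 6

Apply Propositions 4 and 5 to the quadratic costs $\frac12x^\top H(0,\zeta)x+v^\top x$. This gives a certificate $\mathbb Q_1,\dots,\mathbb Q_J$ with weights $\pi_j$. For $0<h\le1$, let $\mathbb P_j^h$ be the law of $(\zeta,h(v+hU))$. Here $(\zeta,v)\sim\mathbb Q_j$, and $U$ is independent and uniform on the unit ball.

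After rescaling decisions by $h$ and costs by $h^2$, the costs are

$$h^{-2}f(hx,\zeta)+(v+hU)^\top x .$$

They satisfy Assumption 1. Only finitely many pairs $(\zeta,v)$ occur, so as $h\to0$ these costs and their gradients converge to the quadratic ones, uniformly in $U$ and on bounded sets of $x$.

Let $b=1+\max\|v\|$. All rescaled true and sample minimizers lie in the ball of radius $b$, and they converge uniformly by strong convexity. Therefore $\rho/h$, $\sigma/h$ and $\mu/h$ converge to the values of $\rho$, $\sigma$ and $\mu$ under $\mathbb Q_j$. This gives (a) for small $h$, with $s$ depending only on the certificate. It also shows, by (7), that $h^{-2}\mathrm{Reg}$ stays bounded away from zero.

Every rescaled cost is zero at the origin and positive for $\|x\|>2b$. Replacing such decisions by the origin increases every VRS, so it suffices to treat rules with $\|\hat x/h\|\le2b$. Then $\hat x/h$ is a randomized rule for the quadratic problem, with the variables $U$ as its randomization. By (4) and uniform convergence,

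$$\sum_j\pi_jh^{-2}\mathrm{VRS}_{\mathbb P_j^h}(\hat x)\le o(1)$$

uniformly over these rules. This gives (b) for small $h$. □

### Proof of Proposition 7

Put $H_a=H(z,\zeta_a)$, and let $\Lambda$ be the finite set from Lemma 4 in Appendix 2. For $h>0$ and $w\in\Lambda$, the scenario

$$\xi_{a,w}=\big(\zeta_a,-\nabla f(z+hw,\zeta_a)\big)$$

has minimizer $z+hw$. Allow an edge between $(a,w)$ and $(a',w')$ whenever $w\ne w'$.

Suppose that for every $h$ the linear system (5) has no nonzero nonnegative solution $m$. Gordan's theorem states that if $Am=0$ has no such solution, then $A^\top b<0$ for some $b$. So there are vectors $b_a^h(w)$, with maximum norm one, such that on every edge

$$\nabla c(z+hw,\xi_{a',w'})^\top b_a^h(w)+\nabla c(z+hw',\xi_{a,w})^\top b_{a'}^h(w')<0 .$$

Now $\nabla c(z+hw,\xi_{a',w'})=hH_{a'}(w-w')+o(h)$. Dividing by $h$ and taking a convergent subsequence as $h\to0$ gives a nonzero solution of (12), contrary to Lemma 4. Hence a balanced graph exists, and Proposition 4 bounds $\tau_N^*$ below independently of $N$.

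For the last statement, full noncommutativity means that a matrix with rational entries in $(H_1,\dots,H_4)$ has rank $n$. It therefore suffices to give one example. Take $H_1=I$, and let $H_2$ be diagonal with distinct entries. For $H$ near $I$, the commutator $H_2H-HH_2$ ranges over all small antisymmetric matrices. When $n\ge2$, two antisymmetric matrices can be chosen with no common nonzero null vector, and these determine suitable $H_3$ and $H_4$. □

## Appendix 2: Lemmas on commutators

In this appendix the matrices $G$, $H$, $H'$ and $H_a$ are symmetric with eigenvalues in $[1,\kappa]$. We write

$$B=G^{-1/2}HG^{-1/2},\qquad B'=G^{-1/2}H'G^{-1/2}.$$

These have eigenvalues in $[\kappa^{-1},\kappa]$, and

$$HG^{-1}H'-H'G^{-1}H=G^{1/2}(BB'-B'B)G^{1/2}. \tag{11}$$

**Lemma 2.** *If the matrix (11) has norm at most $\kappa^{-3}$, then $e^\top HG^{-1}H'e\ge\|e\|^2/(2\kappa^2)$ for all $e$.*

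*Proof.* We have $\|BB'-B'B\|\le\kappa^{-3}$. The matrix $X=B^{1/2}B'-B'B^{1/2}$ satisfies $B^{1/2}X+XB^{1/2}=BB'-B'B$. Thus

$$X=\int_0^\infty\exp(-tB^{1/2})(BB'-B'B)\exp(-tB^{1/2})\,dt,$$

and $\|X\|\le\frac12\kappa^{-5/2}$. Since $BB'=B^{1/2}B'B^{1/2}+B^{1/2}X$, we get

$$u^\top BB'u\ge\big(\kappa^{-2}-\tfrac12\kappa^{-2}\big)\|u\|^2 .$$

Taking $u=G^{1/2}e$ gives the result. □

**Lemma 3.** *Suppose the matrix (11) has norm at least $\gamma/2$, where $0<\gamma\le2\kappa^2$. Then there are an integer $q$ with $300\kappa\le q\le700\kappa^3/\gamma$, points $z_j$, and convex combinations $A_j$ of $G$, $H$ and $H'$, indexed modulo $3q$, such that*

$$A_{j+1}(z_{j+1}-z_j)=A_{j-1}(z_j-z_{j-1}),\qquad\|z_j\|\le3q,\qquad\|z_{j+1}-z_j\|\ge\frac3{5\sqrt\kappa}.$$

*Proof.* For $0\le t\le t_0=1/(4\kappa)$, let $B_t=I+t(B-I)$ and $B_t'=I+t(B'-I)$. Both are within $\frac14$ of $I$. Write $T=B_tB_t'=V+K$, with $V$ symmetric and $K$ antisymmetric. Then

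$$\tfrac7{16}I\preceq V\preceq\tfrac{25}{16}I,\qquad K=\tfrac12t^2(BB'-B'B).$$

Let $\tilde K=V^{-1/2}KV^{-1/2}$ and $\theta(t)=\|\tilde K\|$. The function $\theta$ is continuous and $\theta(0)=0$. By (11),

$$\theta(t_0)\ge\frac{16}{25}\cdot\frac1{32\kappa^2}\cdot\frac\gamma{2\kappa}=\frac\gamma{100\kappa^3}.$$

The integer $q=\lceil200\pi\kappa^3/\gamma\rceil$ lies in the stated range, and $\tan(\pi/q)\le2\pi/q\le\theta(t_0)$. Fix $t$ with $\theta(t)=\tan(\pi/q)$.

The antisymmetric matrix $\tilde K$ has an invariant plane on which it is $\theta(t)$ times a right-angle rotation. On this plane $(I+\tilde K)^{-1}(I-\tilde K)$ is a rotation through $2\pi/q$. Also

$$T^{-1}T^\top=V^{-1/2}(I+\tilde K)^{-1}(I-\tilde K)V^{1/2}.$$

Choose $w_0$ so that $V^{1/2}w_0$ is a unit vector in the plane, and set $w_k=(T^{-1}T^\top)^kw_0$. Then

$$w_q=w_0,\qquad\sum_{k=0}^{q-1}w_k=0,\qquad\tfrac45\le\|w_k\|\le\tfrac4{\sqrt7},\qquad B_tB_t'w_{k+1}=B_t'B_tw_k .$$

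Define

$$(C_{3k},C_{3k+1},C_{3k+2})=(I,B_t,B_t'),\qquad(u_{3k},u_{3k+1},u_{3k+2})=(B_t'w_k,\,w_k,\,B_tw_k).$$

Then $C_{j+1}u_j=C_{j-1}u_{j-1}$ for all $j$. This is immediate for $j=3k+1$ and $j=3k+2$, and for $j=3k+3$ it is the recursion for $w_k$.

The $3q$ vectors $u_j$ sum to zero and have lengths in $[\frac35,2]$. So $y_0=0$ and $y_{j+1}=y_j+u_j$ define a closed polygon. Going the shorter way round shows that $\|y_j\|\le3q$. Now take $z_j=G^{-1/2}y_j$ and $A_j=G^{1/2}C_jG^{1/2}$. □

**Lemma 4.** *If $H_1,\dots,H_k$ are fully noncommuting, there is a finite set $\Lambda\subset\mathbb Z^n$, with at least two points, for which the system*

$$(w-w')^\top\big(H_{a'}b_a(w)-H_ab_{a'}(w')\big)\le0\qquad(w,w'\in\Lambda,\ \ 1\le a,a'\le k) \tag{12}$$

*has only the zero solution.*

*Proof.* We begin with two consequences of the hypothesis.

(i) The linear map $(b_a)_a\mapsto(H_{a'}b_a-H_ab_{a'})_{a,a'}$ is injective. An element of its kernel has $b_a=H_1^{-1}H_ab_1$. Then $b_1$ is a common null vector of the commutators, so it is zero.

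(ii) There is $\eta\in(0,1)$ such that, for all unit vectors $b$ and $\nu$, some index $a$ and unit vector $u$ satisfy $u^\top\nu\le-\eta$ and $u^\top H_ab\le-\eta$. If every $H_ab$ were parallel to $\nu$, then $b$ would be a common eigenvector of the $H_1^{-1}H_a$, and hence a common null vector of the commutators. So some $H_ab$ is linearly independent of $\nu$, and both inner products can be made negative. Compactness gives a uniform $\eta$.

Let $L$ be large, and let $\Lambda$ consist of the lattice points with norm at most $6L/\eta$. Suppose (12) has a nonzero solution. Scale it so that its largest norm is one, attained by $b=b_{a_0}(w_0)$. Write $w_0=\|w_0\|\nu$ with $\nu$ a unit vector, and take $a_1$ and $u$ from (ii).

*A lower bound on a large cube.* Consider lattice points $w=w_0+d$ with $\|d-Lu\|\le\eta L/(2\kappa)$. They satisfy

$$d^\top\nu\le-\eta L/2,\qquad d^\top H_{a_1}b\le-\eta L/2,\qquad\|d\|\le2L .$$

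If $\|w_0\|\ge4L/\eta$, then $\|w\|^2\le\|w_0\|^2-\eta L\|w_0\|+4L^2\le\|w_0\|^2$. Otherwise $\|w\|\le6L/\eta$. In both cases $w\in\Lambda$.

Applying (12) to $(a_0,w_0)$ and $(a_1,w)$ gives $d^\top H_{a_0}b_{a_1}(w)\le-\eta L/2$. Therefore

$$\|b_{a_1}(w)\|\ge\eta/(4\kappa). \tag{13}$$

These points include a lattice cube with $\ell$ points on each side, where $\ell\to\infty$ as $L\to\infty$.

*An upper bound on the average.* Fix $a$, $a'$ and a line of the cube in the $i$th coordinate direction, with points numbered $t=1,\dots,\ell$. Let $\varphi(t)$ and $\psi(t)$ be the $i$th components of $H_{a'}b_a$ and $H_ab_{a'}$ along the line. Both lie in $[-\kappa,\kappa]$.

For $t>t'$, (12) gives $\varphi(t)\le\psi(t')$ and $\psi(t)\le\varphi(t')$. Writing $\chi=\max(\varphi,\psi)$, we obtain $\chi(t+2)\le\min(\varphi(t),\psi(t))$, and so

$$|\varphi(t)-\psi(t)|\le\chi(t)-\chi(t+2).$$

Summing, and bounding the last two terms directly, gives $\sum_t|\varphi(t)-\psi(t)|\le8\kappa$.

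Thus every component of $H_{a'}b_a-H_ab_{a'}$ has mean absolute value at most $8\kappa/\ell$ over the cube. By (i), the mean of $\|b_{a_1}\|$ over the cube is $O(1/\ell)$, with a constant that does not depend on $L$. This contradicts (13) when $L$ is large. □
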